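\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hIb}{\widehat{I\beta}_1}
\allowdisplaybreaks

\title{Partial Identification and Exact Minimax Risk of Integrated Coefficients in High-Dimensional Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we find the exact accuracy with which an integrated coefficient can be recovered from a high-dimensional high-frequency regression whose coefficients are It\^o processes that may respond to the covariates.
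We construct a continuum of diffusion regressions with different integrated coefficients whose $n$ sampled returns all approach one GARCH-type model in total variation.
With $s_p$ coefficients of volatility $L$ and covariance eigenvalues in $[\kappa,K]$, the indistinguishable values fill an interval of half-length $\sqrt{K/\kappa}\,Ls_p/\sqrt n$.
We then propose the BalancEd Dantzig (BED) estimator, whose error is asymptotically no larger.
This half-length is therefore the minimax risk, including its constant, when $s_p\to\infty$ and $s_p\le n^{c}$ with $c<1/4$.
BED allows weak sparsity and needs neither a continuous volatility matrix nor a sparse inverse.
Under the conditions of Kim, Oh and Shin (2026), no estimator is $\sqrt n$-consistent once $s_p\gg(\log n)^{3/2}$, so the $\sqrt n$-inference that they left open is impossible in their model.
Without sparsity, the minimax risk is asymptotic to $\sqrt{K/\kappa}\,L\sqrt{p/n}$, and even consistency requires $p=o(n)$.
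\end{abstract}

\section{Introduction}

Inference on one coefficient of a high-dimensional regression is well understood when the coefficients are constant.
Debiasing a regularized estimator gives confidence intervals of length $n^{-1/2}$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014).
With $s$ relevant covariates among $p$, the additional error is of order $s\log p/n$, and the matching lower bound comes from not knowing which covariates are relevant (Cai and Guo, 2017).

In high-frequency finance, however, coefficients move, and the usual target is their time average, the integrated coefficient.
For a fixed model of fixed dimension, it has $\sqrt n$-consistent and asymptotically mixed normal estimators (Mykland and Zhang, 2009; Jacod and Rosenbaum, 2013; A\"it-Sahalia et al., 2020).
For many covariates, Kim, Oh and Shin (2026), hereafter KOS, averaged debiased local Dantzig selectors.
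Up to sparsity and logarithmic factors, their elementwise rate is $n^{-(2-\delta\vee q)/4}$, where $\delta$ and $q$ are the weak sparsity exponents of the coefficients and of the inverse volatility matrix.
Shin and Kim (2023, 2024) extended the method to heavy tails and noise.
Chen et al.\ (2026) tested the joint significance of many coefficients, Kolokolov and Yu (2026) obtained an oracle property with a fixed number of relevant covariates, and Zhu (2026) studied screening at a fixed time.
KOS could not construct confidence intervals, because their non-martingale remainder is not negligible, and they asked for a better debiasing scheme.

In this paper, we show that the obstacle is a failure of identification.
Theorem \ref{T1} constructs diffusion regressions that generate asymptotically the same data and have different integrated coefficients.
The support is fixed and known in this construction.
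Each time-varying control adds an amount proportional to its coefficient's volatility, divided by $\sqrt n$, to the range of indistinguishable values.
Theorem \ref{T2} shows that this range is the whole first-order error: a new estimator attains its half-length, with the same constant.
Theorem \ref{T3} carries the impossibility over to the almost sure conditions of KOS.
It also shows that the coordinatewise rate there is $s_p/\sqrt n$ up to logarithms, for all $\delta$ and $q$.
Theorem \ref{T4} gives the exact risk without sparsity.
We know of no earlier minimax lower bound for this estimand in high dimensions.

Several ingredients have a history.
A linear Gaussian series has many state-space realizations with different state variances (Lindquist and Picci, 2015), a fact familiar from trend--cycle decompositions (Morley et al., 2003).
Products of returns act as new Brownian motions in the diffusion limit of GARCH models (Nelson, 1990), although the limit is not an equivalent experiment (Wang, 2002).
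Our lower bound combines these two ideas.
The new work is to match the entire law of the sampled returns in growing dimension, while the coefficients remain continuous martingales.
Our estimator uses predictable debiasing weights, as in Deshpande et al.\ (2018, 2023), and updates them by the norm-based online algorithm of Grove et al.\ (2001).

Section 2 describes the model.
Section 3 presents the estimator and the theorems, and Section 4 concludes.
All proofs are in the Appendix.

\section{The model set-up}

We observe $(X_{t_i},Y_{t_i})$ at $t_i=i/n$, $0\le i\le n$, from the regression diffusion model of KOS:
\begin{equation}\label{model}
dY_t=\beta_t^\top dX_t+\nu_t\,dW_t,\qquad
dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad
d\beta_t=\mu_{\beta,t}\,dt+\nu_{\beta,t}\,dW^\beta_t .
\end{equation}
Here $B$, $W^\beta$ and $W$ are standard Brownian motions of dimensions $p$, $p$ and $1$ in a common filtration $(\mathcal F_t)$, and the integrands are predictable.
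The processes $B$ and $W$ are independent.
As in KOS, the coefficient process may depend on them in any way.
The dimension $p\ge2$, and with it the model, changes with $n$.
Put $\Sigma_t=\sigma_t\sigma_t^\top$ and $\Sigma_{\beta,t}=\nu_{\beta,t}\nu_{\beta,t}^\top$.
Since the labels of the covariates are arbitrary, we take the target to be
\[
I\beta_1=\int_0^1\beta_{1t}\,dt .
\]
With $\E_i=\E(\cdot\mid\mathcal F_{t_i})$, the volatility of coefficient $j$ over sampling interval $i$ is
\[
\ell_{ij}=\Big(n\E_{i-1}\int_{t_{i-1}}^{t_i}\Sigma_{\beta,jjt}\,dt\Big)^{1/2}.
\]

For a class $\cP$ of models, let $\cR(\cP)=\inf_{\hat\vartheta}\sup_{\cP}\E|\hat\vartheta-I\beta_1|$, where $\hat\vartheta$ ranges over all, possibly randomized, estimators.
We say that $I\beta_1$ is \emph{unidentified within radius $a_n$} in $\cP$ if, for large $n$, the class contains two models with the following properties.
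Their values of $I\beta_1$ are nonrandom and differ by more than $2a_n$, and the total variation distance between their laws of the data tends to zero.
Le Cam's two-point argument then gives
\begin{equation}\label{lecam}
\cR(\cP)\ge\{1-o(1)\}a_n
\quad\text{and}\quad
\inf_{\hat\vartheta}\sup_{\cP}P(|\hat\vartheta-I\beta_1|>a_n)\ge\tfrac12-o(1).
\end{equation}

\section{High-frequency regression with endogenous coefficients}

\subsection{Estimation procedure}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_d$ for the $\ell_d$ norm of a vector.
For matrices, $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the Frobenius, spectral, column-sum and elementwise norms.
Constants $C$ and $c$ do not depend on $n$, $p$, $s_p$ or the model within a class.
Let $\Delta_iA=A_{t_i}-A_{t_{i-1}}$, $\bx_i=\sqrt n\,\Delta_iX$, $y_i=\sqrt n\,\Delta_iY$ and $\iota=(1,0,\dots,0)^\top$.

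A debiased estimator uses weights $\omega_i$ that approximate $\Sigma_{t_i}^{-1}\iota$.
Its bias pairs the imbalances $g_i=\bx_i\bx_i^\top\omega_i-\iota$ with the errors of a pilot estimator.
Since $\beta$ is a semimartingale, summation by parts shows that it is enough to keep the \emph{partial sums} of the $g_i$ small.
This can be done by feedback, without estimating $\Sigma_t^{-1}$.
Put $d=2+\log p$ and $\psi(D)=\|D\|_d^2/2$.
The quantities $\kappa$, $M$ and $s_p$ below are those of Assumptions \ref{A1} and \ref{A2}.

\begin{algo}[BED estimation procedure]\label{alg}
Let $k_n=\lceil\sqrt n\rceil$ and
\[
\eta=(d^2\log n)^{-1},\qquad m=\lceil n\eta/\log n\rceil,\qquad \lambda_n=(d^{3/2}s_pn^{-1/4})^{1/2}.
\]
Split $\{1,\dots,n\}$ into consecutive blocks with lengths in $[m,2m)$.

\smallskip\noindent\textbf{Step 1} (balance). On a block $\cI=\{l+1,\dots,l'\}$, start from $D^{\cI}_l=0$ and set
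\[
\tilde\omega_i=-\eta\nabla\psi(D^{\cI}_{i-1}),\qquad
\omega_i=\frac{\tilde\omega_i}{\max(1,\kappa|\tilde\omega_i|/2)},\qquad
D^{\cI}_i=D^{\cI}_{i-1}+g_i .
\]
\textbf{Step 2} (pilot). On the last $k_n$ observations of $\cI$, compute the Dantzig selector (Cand\`es and Tao, 2007)
\[
\hat\beta_{\cI}\in\arg\min\Big\{\|\beta\|_1:\ \big\|k_n^{-1}\textstyle\sum_i\bx_i(y_i-\bx_i^\top\beta)\big\|_\infty\le\lambda_n\Big\}.
\]
Replace it by $0$ if its $\ell_1$ norm exceeds $Ms_p$.

\smallskip\noindent\textbf{Step 3} (integrate). Return
\[
\hIb=\frac1n\sum_{\cI}\sum_{i\in\cI}\big\{\iota^\top\hat\beta_{\cI}+\omega_i^\top\bx_i(y_i-\bx_i^\top\hat\beta_{\cI})\big\}.
\]
\end{algo}

We call $\hIb$ the BalancEd Dantzig (BED) estimator.
Step 1 takes $O(np)$ operations in total.

\subsection{Asymptotic results}

We begin with the identification result.
Fix an integer $1\le s\le p-1$, a gain $v>0$ and $\rho\in(0,1]$, and put $\xi^{(i)}=(x_{i2},\dots,x_{i,s+1})^\top$.
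Let $\mathbb Q$ be the law of $(\bx_i,y_i)_{i\le n}$ when the $(\bx_i,\varepsilon_i)$ are independent standard normal vectors and
\begin{equation}\label{garch}
y_i=\hat b_{i-1}^\top\xi^{(i)}+\varepsilon_i,\qquad
\hat b_i=\hat b_{i-1}+\rho v\,x_{i1}\xi^{(i)},\qquad \hat b_0=0 .
\end{equation}
The betas in \eqref{garch} are updated by products of past returns, as in the GARCH-type models of Engle (2016).

\begin{theorem}\label{T1}
For each $w\in(0,2/(1+\rho^2))$ there are $c,C>0$, depending only on $(w,\rho)$, with the following property.
If $sv\le c$, there is a model $\mathbb P_w$ of the form \eqref{model}, with $\mu=\mu_\beta=0$, such that
\[
\beta_{1t}\equiv-w\rho sv,\qquad
\ell_{ij}=\rho v\sqrt n\ \ (2\le j\le s+1),\qquad
\beta_{jt}\equiv0\ \ (j>s+1),
\]
and the law of $(\bx_i,y_i)_{i\le n}$ under $\mathbb P_w$ is within $C(ns^2v^3)^{1/2}$ of $\mathbb Q$ in total variation.
\end{theorem}

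\begin{remark}
The law $\mathbb Q$ does not depend on $w$.
Take $v=L/(\rho\sqrt n)$, so that each control coefficient has volatility $L$.
The distance is then $O(sn^{-1/4})$, while $I\beta_1=-wLs/\sqrt n$ ranges over an interval whose length is close to $2Ls/\sqrt n$ for small $\rho$.
Even for $p=2$, no estimator can make $\sqrt n(\hat\vartheta-I\beta_1)$ converge to the same law for two values of $w$.
\end{remark}

\begin{remark}\label{mech}
Informally, $X_1$ loads on the controls through a hidden vector $e$ with covariance about $wvI$, and the true coefficients of the controls are $\hat b+\rho e$.
This adds about $w\rho sv$ to the covariance of $X_1$ and $Y$, and $\beta_1$ offsets it.
Serial dependence and fourth moments would ordinarily reveal $w$.
The first trace disappears when $\Delta_i\beta_j$ has correlation about $1-w$ with $x_{i1}x_{ij}$.
The second is removed by small movements of volatility inside the sampling intervals.
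\end{remark}

To state the exact risk, fix $0<\kappa<K$, $L>0$, $M\ge2+4L$ and $\delta\in[0,1)$, and let $0^0=0$.
All conditions are required almost surely, for all $t$ and $i$.

\begin{assumption}\label{A1}
$\kappa I\preceq\Sigma_t\preceq KI$, $|\mu_t|\le M$ and $|\nu_t|\le M$.
\end{assumption}

\begin{assumption}\label{A2}
(a) Each of $\sum_j|\beta_{jt}|^\delta$, $\|\beta_t\|_1$ and $\|\mu_{\beta,t}\|_1$ is at most $Ms_p$.
(b) $\max_j\ell_{ij}\le L$ and $\sum_j\ell_{ij}\le Ls_p$.
\end{assumption}

The support may change over time, $\Sigma_t$ may be discontinuous, and $\Sigma_t^{-1}$ may be dense.
Let $\cP_{\rm S}$ be the class of models satisfying Assumptions \ref{A1} and \ref{A2}.

\begin{theorem}\label{T2}
Suppose that $s_p\to\infty$, that $s_p\le\min(p,n^{c_1})$ for some $c_1<1/4$, and that $\log p=n^{o(1)}$. Put
\[
r_n=\sqrt{\frac K\kappa}\;\frac{L\,s_p}{\sqrt n}.
\]
\begin{itemize}
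\item[(a)] For every $c\in(0,1)$, $I\beta_1$ is unidentified within radius $cr_n$ in $\cP_{\rm S}$.
\item[(b)] The BED estimator satisfies $\sup_{\cP_{\rm S}}\E\big(|\hIb-I\beta_1|/r_n-1\big)_+\to0$.
\end{itemize}
In particular, $\cR(\cP_{\rm S})/r_n\to1$.
\end{theorem}

\begin{remark}
For every $\epsilon\in(0,1)$, the interval $\hIb\pm(1+\epsilon)r_n$ has coverage tending to one uniformly.
By \eqref{lecam}, every interval of half-length $(1-\epsilon)r_n$ has worst-case coverage at most $1/2+o(1)$.
The optimal fixed length is thus the same at every confidence level above one half.
It involves neither $\log p$, nor $\delta$, nor the bound on the residual volatility.
\end{remark}

The next assumption collects the remaining conditions that KOS place on the processes, with both of their sparsity levels equal to $s_p$ and with $q\in[0,1)$.

\begin{assumption}\label{A3}
(a) $\|\Sigma_t-\Sigma_{t'}\|_{\max}\le M|t-t'|^{1/2}$ and $\|\Sigma_t^{-1}\|_1\le M$.
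(b) The entries of $\beta_t$, $\mu_{\beta,t}$ and $\Sigma_{\beta,t}$ are bounded by $M$.
(c) Each of the following is at most $s_p$:
\[
\sum_j|\beta_{jt}|^\delta,\quad \sum_j|I\beta_j|^\delta,\quad \sum_j|\mu_{\beta,jt}|^\delta,\quad
\sum_j\Sigma_{\beta,jjt}^{\delta/2},\quad \max_j\sum_k|(\Sigma_t^{-1})_{jk}|^q .
\]
\end{assumption}

Let $\cP_{\rm KOS}$ be the class of models satisfying Assumptions \ref{A1} and \ref{A3}.

\begin{theorem}\label{T3}
Suppose that $\kappa<1<K$, $s_p\to\infty$ and $s_p\le\min(p,n^{c_1})$ for some $c_1<1/4$.
For some $c>0$, $I\beta_1$ is unidentified within radius $cs_pn^{-1/2}(\log n)^{-3/2}$ in $\cP_{\rm KOS}$.
Conversely, Algorithm \ref{alg} with a single block, $\eta=d^{-2}$ and pilot $0$ satisfies, for large $n$,
\[
\sup_{\cP_{\rm KOS}}\E|\hIb-I\beta_1|\le C\,s_p\log p/\sqrt n .
\]
\end{theorem}

\begin{remark}
Take $p=n$ and $s_p=(\log p)^2$, which meet the growth conditions of KOS.
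Theorem \ref{T3} gives two sequences of models that satisfy all their assumptions, and no estimator is $\sqrt n$-consistent along both.
Hence no debiasing scheme can deliver a $\sqrt n$ central limit theorem under those assumptions.
The upper bound improves their rate by a power of $n$ whenever $\delta\vee q>0$.
It concerns one coordinate at a time, whereas their bound is simultaneous.
It also takes their boundedness of $\mu_t$ and $\Sigma_t$ in the Euclidean and spectral norms.
The lower bound holds a fortiori if boundedness is meant entrywise.
\end{remark}

\subsection{Extension to dense coefficient processes}

Theorem \ref{T1} also applies when every coefficient moves a little.
Let $\cP_{\rm D}$ be the class of models satisfying Assumption \ref{A1} and
\[
|\beta_t|\le M,\qquad|\mu_{\beta,t}|\le M,\qquad \textstyle\sum_j\ell_{ij}^2\le L^2 .
\]

\begin{theorem}\label{T4}
If $p\to\infty$ and $p/n\to0$, then
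\[
\cR(\cP_{\rm D})=\{1+o(1)\}\sqrt{\frac K\kappa}\;L\sqrt{\frac pn}.
\]
This risk is attained by Algorithm \ref{alg} with a single block, pilot $0$ and weights $\omega_i=-(np^3)^{-1/4}D_{i-1}$.
If $\liminf p/n>0$, then $\liminf\cR(\cP_{\rm D})>0$.
\end{theorem}

For comparison, least squares estimates one coefficient of a constant Gaussian regression at rate $n^{-1/2}$ whenever $p\le n/2$.

\subsection{Discussion on the role of endogeneity}

The least favorable models depend on $n$, and the volatility of their coefficients moves within each sampling interval.
They do not contradict the central limit theorems for a fixed model.
Our lower bounds also need not hold in smaller classes, for example when the coefficients are independent of $(B,W)$.
In the proof of Theorem \ref{T2}(b), the only first-order error is $n^{-1}\sum_i\E_{i-1}(g_i^\top\Delta_i\beta)$, which measures the covariance between coefficient changes and products of returns.
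One may assume that this covariance vanishes.
In the family of Theorem \ref{T1}, that amounts to choosing $w\approx1$ (Remark \ref{mech}), and the data cannot confirm the choice.

\section{Conclusion}

In this paper, we showed that sampled returns identify an integrated coefficient only up to an interval when the other coefficients may respond to the covariates.
In high dimensions, this interval is longer than the sampling error.
Its half-length is the exact asymptotic minimax risk, for both sparse and dense coefficients, and balancing weights attain it.

We have not determined the sparse risk for $s_p\ge n^{1/4}$, or the logarithmic factor in Theorem \ref{T3}.
Jumps and microstructure noise are also outside the present analysis.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

A\"it-Sahalia, Y., Kalnina, I., and Xiu, D. (2020). High-frequency factor models and regressions. \emph{J. Econometrics}, 216:86--105.

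Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Ann. Statist.}, 45:615--646.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.}, 40:2389--2420.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35:2313--2351.

Chen, D., Feng, L., Mykland, P. A., and Zhang, L. (2026). High dimensional regression coefficient test with high frequency data. \emph{J. Econometrics}.

Deshpande, Y., Javanmard, A., and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. \emph{J. Amer. Statist. Assoc.}, 118:1126--1139.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{Proc. ICML}. arXiv:1712.06695.

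D\"umbgen, L., van de Geer, S., Veraar, M., and Wellner, J. (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly}, 117:138--160.

Engle, R. F. (2016). Dynamic conditional beta. \emph{J. Financial Econometrics}, 14:643--667.

Grove, A., Littlestone, N., and Schuurmans, D. (2001). General convergence results for linear discriminant updates. \emph{Machine Learning}, 43:173--210.

Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: Efficient estimation. \emph{Ann. Statist.}, 41:1462--1484.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909.

Kim, D., Oh, M., and Shin, M. (2026). High-dimensional time-varying coefficient estimation in diffusion models. arXiv:2202.08419 (first version 2022).

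Kolokolov, A. and Yu, S. (2026). Realized regularized regressions. arXiv:2604.23023.

Lindquist, A. and Picci, G. (2015). \emph{Linear Stochastic Systems}. Springer.

Morley, J., Nelson, C., and Zivot, E. (2003). Why are the Beveridge--Nelson and unobserved-components decompositions of GDP so different? \emph{Rev. Econ. Statist.}, 85:235--243.

Mykland, P. A. and Zhang, L. (2009). Inference for continuous semimartingales observed at high frequency. \emph{Econometrica}, 77:1403--1445.

Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{J. Econometrics}, 45:7--38.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22:146--163.

Shin, M. and Kim, D. (2023). Robust high-dimensional time-varying coefficient estimation. arXiv:2302.13658.

Shin, M. and Kim, D. (2024). Nonconvex high-dimensional time-varying coefficient estimation for noisy high-frequency observations with a factor structure. arXiv:2401.02694.

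van de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42:1166--1202.

Wang, Y. (2002). Asymptotic nonequivalence of GARCH models and diffusions. \emph{Ann. Statist.}, 30:754--783.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76:217--242.

Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.
\par}

\appendix
\section{Proofs}

We use three known inequalities, in which $k\ge2$.
\begin{itemize}
\item[(F1)] If $Z$ lies in the sum of the Wiener chaoses of order at most $j$, then $\|Z\|_{L^k}\le(k-1)^{j/2}\|Z\|_{L^2}$ (Janson, 1997, Chapter 5).
\item[(F2)] $\psi(D+g)\le\psi(D)+\nabla\psi(D)^\top g+(d-1)\psi(g)$ (D\"umbgen et al., 2010).
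Consequently, martingale differences of dimension at most $p^2$ satisfy $\E\|\sum_iZ_i\|_\infty^2\le Cd\sum_i\E\|Z_i\|_\infty^2$.
\item[(F3)] Scalar martingale differences satisfy $\|\sum_iZ_i\|_{L^k}^2\le(k-1)\sum_i\|Z_i\|_{L^k}^2$ (Rio, 2009).
\end{itemize}

\subsection{Proof of Theorem \ref{T1}}

\begin{lemma}\label{L1}
Let $A$ be a random symmetric matrix with $I+A\succeq0$.
The squared Hellinger distance between the mixture $\E N(0,I+A)$ and $N(0,I)$ is at most $C(\|\E A\|_F^2+\E\|A\|_F^4)$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Replace $A$ by $\tilde A=A1\{\|A\|_F\le1/2\}$.
This changes the mixture by at most $16\E\|A\|_F^4$ in total variation, and $\|\E\tilde A-\E A\|_F\le2\E\|A\|_F^2$.
Let $\tilde A'$ be an independent copy.
A Gaussian integral, used in this way by Cai and Zhou (2012), shows that the $\chi^2$ divergence of the new mixture from $N(0,I)$ is $\E\det(I-\tilde A\tilde A')^{-1/2}-1$.
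Since $|\tr\{(\tilde A\tilde A')^j\}|\le(\|\tilde A\|_F\|\tilde A'\|_F)^j$, the series for the log-determinant gives
\[
\det(I-\tilde A\tilde A')^{-1/2}\le1+\tfrac12\tr(\tilde A\tilde A')+C\|\tilde A\|_F^2\|\tilde A'\|_F^2 .
\]
The divergence is therefore at most $\|\E\tilde A\|_F^2/2+C\E\|A\|_F^4$.
\end{proof}

\noindent\textbf{Step 1: the model.}
Put $G=sv$, $\theta=-w\rho G$ and
\[
\sigma_0^2=1-wG,\qquad \nu_0^2=1+\theta^2-w\rho^2G,\qquad
\alpha_1=\frac{1-w}{\sigma_0},\qquad\alpha_2=-\frac{w\rho+\theta}{\nu_0}.
\]
At $G=0$ we have $\alpha_1^2+\alpha_2^2=1-2w+w^2(1+\rho^2)<1$.
Thus $\alpha_3=(1-\alpha_1^2-\alpha_2^2)^{1/2}$ is defined for small $G$.

Take independent Brownian motions $B$, $W$, $W'$ and an independent, $\mathcal F_0$-measurable $e_0\sim N(0,wvI_s)$.
Write $B^*=(B_2,\dots,B_{s+1})^\top$.
On $(t_{i-1},t_i]$ let $t=t_{i-1}+u/n$.
Let $U_u,\xi_u,V_u,V_u'$ be $\sqrt n$ times the increments of $B_1,B^*,W,W'$ since $t_{i-1}$.
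These are standard Brownian motions in $u\in[0,1]$. Define
\begin{gather*}
N_u=\int_0^u\xi_{u'}^\top d\xi_{u'}=\tfrac12(|\xi_u|^2-su),\qquad h_u=\alpha_1U_u+\alpha_2V_u+\alpha_3V_u',\\
f_u=h_u-\sigma_0U_u-(1-u)\{2wU_u+4\rho(1+w)V_u\}.
\end{gather*}
Starting from $b_0=\rho e_0$, define recursively on each interval
\begin{equation}\label{constr}
b_t=b_{t_{i-1}}+\rho v\,h_u\xi_u,\qquad
\gamma_t=e_{i-1}+v(f_u-e_{i-1}^\top\xi_u)\xi_u,\qquad
\nu_t=\nu_0-w\rho^2vN_u,
\end{equation}
and
\[
dX_{1t}=\gamma_t^\top dB^*_t+\sigma_0\,dB_{1t},\qquad X_j=B_j\ \ (j\ge2),\qquad\beta_t=(\theta,b_t^\top,0,\dots,0)^\top .
\]
Define $Y$ by \eqref{model}, define $\hat b_i$ by the recursion in \eqref{garch}, and put $e_i=(b_{t_i}-\hat b_i)/\rho$.

The pair $(h,\xi)$ is a standard Brownian motion of dimension $s+1\le p$.
So $b$ is a continuous martingale of the form required in \eqref{model}.
Also $\ell_{ij}=\rho v\sqrt n$ for $2\le j\le s+1$.

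\medskip\noindent\textbf{Step 2: one interval.}
Write $\xi=\xi_1=\xi^{(i)}$, $e=e_{i-1}$, $x=x_{i1}$ and $z=y_i-\theta x-\hat b_{i-1}^\top\xi$.
Put $J=\int_0^1\xi_u\,dN_u$ and $\tilde\xi=\xi-vJ$.
By \eqref{constr}, $x=x^\circ+x'+x''$ and $z=z^\circ+z'$, where
\begin{align*}
x^\circ&=e^\top\xi+\sigma_0U_1, & x'&=v\int_0^1f_u\,dN_u,\qquad x''=-vJ^\top e,\\
z^\circ&=\rho e^\top\xi+\nu_0V_1, & z'&=\rho v\int_0^1h_u\,dN_u-w\rho^2v\int_0^1N_u\,dV_u .
\end{align*}
Moreover,
\begin{equation}\label{state}
e_i=e+v\xi(h_1-x).
\end{equation}
Let $o_i=(x,z+\theta x)^\top$.
Apart from the independent coordinates $j>s+1$, the data are a function of $(\xi^{(i)},o_i)_{i\le n}$ that does not involve $w$.
They have law $\mathbb Q$ if these vectors are independent standard normal.

Let $\cG$ be generated by the whole path of $B^*$.
Given $\cG$, the displayed equations are linear in $(e,U,V,V')$.
Hence all the $e_i$ and $o_i$ are jointly centered Gaussian given $\cG$.
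The coefficient of $e_{i-1}$ in $e_i$ is $F_i=I-v\xi\tilde\xi^\top$.
Its coefficient $H_i$ in $o_i$ has rows $\tilde\xi^\top$ and $\rho\xi^\top+\theta\tilde\xi^\top$.

In this step, compute as if $e\sim N(0,wvI)$ independently of all the Brownian motions, and define
\[
A_i=\Var(o_i\mid\cG)-I,\qquad\Gamma_i=\Cov(e_i,o_i\mid\cG),\qquad\Theta_i=\Var(e_i\mid\cG)-wvI .
\]
These matrices are functions of the path of $B^*$ increments on interval $i$.
Write $Z=O(a)$ if the Frobenius norm of $Z$ has $L^k$ norm at most $C_ka$ for every $k$.
Such bounds multiply, and they survive conditional expectation.
We claim that
\begin{equation}\label{onestep}
A_i=O(v\sqrt s),\qquad\E(A_i\mid\xi)=O(sv^{3/2}),\qquad\Gamma_i=O(sv^2),\qquad\Theta_i=O(s^{3/2}v^3),
\end{equation}
and that $\Theta_i$ has rank at most two.

The It\^o isometry and (F1) give $J=O(s)$, $x',z'=O(v\sqrt s)$ and $x''=O(sv^{3/2})$.
Given $\cG$, the pair $(x^\circ,z^\circ)$ has variances $1+2wvN_1$ and $1+\theta^2+2w\rho^2vN_1$, and covariance $-\theta+2w\rho vN_1$.
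Up to deterministic errors of order $G$,
\begin{align*}
\Cov(U_1,f_u)&=-wu(3-2u), & \Cov(U_1,h_u)&=(1-w)u,\\
\Cov(V_1,f_u)&=-\rho u\{w+4(1+w)(1-u)\}, & \Cov(V_1,h_u)&=-w\rho u .
\end{align*}
Also $\Cov(V_1,\int N\,dV\mid\cG)=\int_0^1(1-u)\,dN_u$.
Three kinds of terms are $O(sv^{3/2})$: those containing $x''$, the products of two of $x',z'$, and those of order $Gv\sqrt s$.
Up to such terms,
\begin{align*}
\Var(x\mid\cG)&=1+2wv\int_0^1(1-3u+2u^2)\,dN_u,\\
\Cov(x,z\mid\cG)&=-\theta+\rho v\int_0^1\{2w+(1-2w)u-4(1+w)u(1-u)\}\,dN_u,\\
\Var(z\mid\cG)&=1+\theta^2+2w\rho^2v\int_0^1\{1-u-(1-u)\}\,dN_u=1+\theta^2 .
\end{align*}
For deterministic $\phi$,
\[
\E\Big(\int_0^1\phi(u)\,dN_u\Bigm|\xi\Big)=(|\xi|^2-s)\int_0^1u\,\phi(u)\,du .
\]
The last integral vanishes for both polynomials above: it equals $\frac12-1+\frac12$ for the first and $w+\frac{1-2w}3-\frac{1+w}3$ for the second.
Passing from $(x,z)$ to $(x,z+\theta x)$ turns the constant part into $I$ and changes the rest by $O(Gv\sqrt s)$.
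This proves the two claims about $A_i$.

Next, the choice of $\alpha_1,\alpha_2,\alpha_3$ gives, up to $O(v\sqrt s)$,
\[
\Cov(h_1-x,x\mid\cG)=-w,\qquad\Cov(h_1-x,z\mid\cG)=-w\rho,\qquad\Var(h_1-x\mid\cG)=2w .
\]
We also have $\Cov(e,x\mid\cG)=wv\tilde\xi$ and $\Cov(e,z\mid\cG)=w\rho v\xi$ exactly.
So by \eqref{state},
\begin{gather*}
\Cov(e_i,x\mid\cG)=-wv^2J+v\xi\,O(v\sqrt s),\qquad\Cov(e_i,z\mid\cG)=v\xi\,O(v\sqrt s),\\
\Theta_i=wv^3(\xi J^\top+J\xi^\top)+v^2\xi\xi^\top O(v\sqrt s),
\end{gather*}
where each $O(v\sqrt s)$ is a scalar. The claim follows.

\medskip\noindent\textbf{Step 3: accumulation of the errors.}
Return to the actual model and put $\Pi_i=\Var(e_i\mid\cG)-wvI$, so that $\Pi_0=0$.
By linearity,
\begin{gather*}
\Pi_i=F_i\Pi_{i-1}F_i^\top+\Theta_i,\qquad
\Var(o_i\mid\cG)=I+A_i+H_i\Pi_{i-1}H_i^\top,\\
\Cov(o_j,o_i\mid\cG)=H_jF_{j-1}\cdots F_{i+1}(\Gamma_i+F_i\Pi_{i-1}H_i^\top)\qquad(j>i).
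\end{gather*}
The tuples $(F_i,H_i,A_i,\Gamma_i,\Theta_i)$ are independent and identically distributed, and the $i$th is independent of $\Pi_{i-1}$.

Applying an orthogonal matrix $R$ to the path of $B^*$ sends $(F,\Theta,H)$ to $(RFR^\top,R\Theta R^\top,HR^\top)$.
So each $s\times s$ matrix averaged below has expectation $s^{-1}(\E\tr)I$.
The matrix $S=I-F^\top F$ satisfies $S=O(G)$ and $\tr S=2v|\xi|^2+O(G^2)$.
Also $H=O(\sqrt s)$, $\|F\|_2=O(1)$, and $\Theta$ has rank at most two. For small $G$, therefore,
\begin{gather*}
\E S\succeq vI,\qquad\E S^2\preceq CvG\,I,\qquad\|\E F^\top\Theta F\|_2\le Cv^3\sqrt s,\\
\E\{(1+\|F\|_2^2)H^\top H\}\preceq CI,\qquad\E(\|H\|_F^2H^\top H)\preceq CsI .
\end{gather*}
For symmetric $\Pi$, we have $\tr(\Pi S\Pi S)\le\tr(\Pi^2S^2)$, and hence
\[
\|F\Pi F^\top\|_F^2\le\|\Pi\|_F^2-2\tr(\Pi^2S)+\tr(\Pi^2S^2).
\]
Put $\pi_i^2=\E\|\Pi_i\|_F^2$ and use $|\tr\Pi|\le\sqrt s\,\|\Pi\|_F$ in the cross term. This gives
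\[
\pi_i^2\le(1-v)\pi_{i-1}^2+Csv^3\pi_{i-1}+Cs^3v^6\le(1-v/2)\pi_{i-1}^2+Cs^2v^5 .
\]
Consequently,
\begin{equation}\label{Pi}
\E\|\Pi_i\|_F^2\le Cs^2v^4\qquad\text{for all }i .
\end{equation}
It follows that $\E\|H_i\Pi_{i-1}H_i^\top\|_F^2\le Cs^3v^4\le Cs^2v^3$.
Since $\E F^\top F\preceq(1-v)I$, it also follows that
\[
\E\|\Cov(o_j,o_i\mid\cG)\|_F^2\le C(1-v)^{j-i-1}s^2v^4 .
\]
Let $\mathbf C$ be the covariance matrix of $(o_1,\dots,o_n)$ given $\cG$, and let $\mathbf C'$ be block diagonal with blocks $I+A_i$.
Summing over $i$ and $j$ gives $\E\|\mathbf C-\mathbf C'\|_F^2\le Cns^2v^3$.

\medskip\noindent\textbf{Step 4: total variation.}
We may assume $ns^2v^3\le1$.
By \eqref{onestep} and fourth moments, $\mathbf C'\succeq I/2$ except with probability $Cns^2v^4$.
In that case, whitening and Lemma \ref{L1} with a nonrandom matrix show that $N(0,\mathbf C)$ and $N(0,\mathbf C')$ are within $C\|\mathbf C-\mathbf C'\|_F$ in total variation.
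Replacing $\mathbf C$ by $\mathbf C'$ thus costs at most $C(ns^2v^3)^{1/2}$.

After this replacement, the pairs $(\xi^{(i)},o_i)$ are independent.
Apply Lemma \ref{L1} conditionally on $\xi^{(i)}$, and use \eqref{onestep}.
Each pair is then within squared Hellinger distance $C(s^2v^3+s^2v^4)$ of the standard normal law.
Squared Hellinger distance is subadditive over products, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{T2}}

\begin{lemma}\label{L2}
Fix $w$ and $\rho$.
Suppose that $s\to\infty$ and $nv\to\infty$, and that $sv$, $v\log^2n$ and $ns^2v^3$ tend to zero.
Under $\mathbb P_w$, $\sup_t|\gamma_t|$ and $\sup_t|\nu_t-1|$ tend to zero in probability, and $\sup_t|b_t|<3\rho v\sqrt{ns}$ with probability tending to one.
\end{lemma}

\begin{proof}
By \eqref{Pi}, $\E\max_i\|\Pi_i\|_F^2\le Cns^2v^4=o(v)$.
So $P_i=wvI+\Pi_i$ satisfies $\max_i\tr P_i\to0$ and $\max_i\|P_i\|_2\log n\to0$ in probability.
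Given $\cG$, Gaussian concentration gives $|e_i|\le(\tr P_i)^{1/2}+2(\|P_i\|_2\log n)^{1/2}$ except with probability $n^{-2}$.
Thus $\max_i|e_i|\to0$ in probability.

With probability tending to one, $|\xi_u|^2\le C(s+\log n)$ and $|f_u|+|h_u|\le C\sqrt{\log n}$ on all intervals.
The first two claims now follow from \eqref{constr}.

Given the values of $h_1$ on the $n$ intervals, $b_{t_i}-b_0$ is a Gaussian random walk.
Its final norm is $\rho v\sqrt{ns}\,\{1+o_P(1)\}$.
By L\'evy's inequality, its maximal norm is at most $2\rho v\sqrt{ns}$ with probability tending to one.
The initial value and the movements within intervals are $o_P(v\sqrt{ns})$.
\end{proof}

\noindent\textbf{Proof of part (a).}
Fix $\kappa<\kappa'<K'<K$ and $\epsilon\in(0,1)$.
Choose $\rho$ so that both $w=\epsilon$ and $w=2-\epsilon$ are allowed in Theorem \ref{T1}. Put
\begin{equation}\label{choice}
s=\lfloor s_p\rfloor-1,\qquad\ell=L,\qquad v=\ell\sqrt{K'}/(\rho\sqrt n).
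\end{equation}
Then $ns^2v^3\asymp s_p^2/\sqrt n\to0$, and Lemma \ref{L2} applies.

Modify the integrands of $\mathbb P_w$ as follows.
Project $\gamma_t$ onto a Euclidean ball of small fixed radius, and clip $\nu_t$ to $[-2,2]$.
Stop $b$ when $|b_t|$ reaches $3\rho v\sqrt{ns}$, and set $b\equiv0$ if it starts beyond that level.
Define $X$ and $Y$ from the modified integrands.
By Lemma \ref{L2}, the data change only with probability $o(1)$.

Now multiply $X_1$ by $\sqrt{\kappa'}$ and the other covariates by $\sqrt{K'}$, and divide the coefficients accordingly.
If the radius is small, Assumption \ref{A1} holds for large $n$.
The $s$ moving coefficients have $\ell_{ij}\le\ell$ and joint Euclidean norm at most $3\ell\sqrt s$.
Since $|a|^\delta\le1+|a|$ and $M\ge2+4L$, Assumption \ref{A2} holds.
Finally,
\[
I\beta_1=-w\sqrt{K'/\kappa'}\;\ell s/\sqrt n,
\]
and both laws of the data are within $o(1)$ of the same rescaling of $\mathbb Q$.
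Taking $(\epsilon,\kappa',K')$ close to $(0,\kappa,K)$ proves (a). \qed

\medskip\noindent\textbf{Proof of part (b).}
All bounds below hold uniformly over the class, for large $n$.

\smallskip\noindent\textbf{Step 1: moments.}
Put $a_i=\omega_i^\top\bx_i$, $\tau_i^2=\E_{i-1}a_i^2$ and $\kappa_n=(\sqrt\kappa-M/\sqrt n)^2\ge\kappa/2$.
On interval $i$, let $\bx(t)=\sqrt n(X_t-X_{t_{i-1}})$.
By Assumption \ref{A1}, given $\mathcal F_{t_{i-1}}$, the variables $a_i$ and $\sup_t\|\bx(t)\|_\infty$ have $L^k$ norms at most $C_k|\omega_i|$ and $C_k\sqrt d$.
Also $\E_{i-1}\bx_i\bx_i^\top\succeq\kappa_nI$. Thus
\begin{equation}\label{tau}
\tau_i^2\ge\kappa_n|\omega_i|^2
\quad\text{and}\quad
\E_{i-1}\omega_i^\top g_i=\tau_i^2-\omega_{i1}\ge\tfrac12(\tau_i^2-1/\kappa_n).
\end{equation}
For $\mathcal F_{t_{i-1}}$-measurable $c_j\ge0$, It\^o's formula gives
\[
\sum_jc_jx_{ij}^2\le K\sum_jc_j+2\int_{t_{i-1}}^{t_i}\sum_jc_jx_j(t)\,dx_j(t).
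\]
Because $\Sigma_t\preceq KI$ and $|\mu_t|\le M$, the integral has conditional $L^2$ norm at most $C(\sum_jc_j^2)^{1/2}$. Hence
\begin{equation}\label{quad}
\E_{i-1}\Big(a_i^2\sum_jc_jx_{ij}^2\Big)\le K\tau_i^2\sum_jc_j+C|\omega_i|^2\Big(\sum_jc_j^2\Big)^{1/2}.
\end{equation}
Finally, put $\Lambda_t=\sum_j\Sigma_{\beta,jjt}^{1/2}$.
Then $\tr\Sigma_{\beta,t}\le\Lambda_t^2$ and $D^\top\Sigma_{\beta,t}D\le\|D\|_\infty^2\Lambda_t^2$.
Minkowski's inequality gives
\begin{equation}\label{Lam}
\E_{i-1}\int_{t_{i-1}}^{t_i}\Lambda_t^2\,dt\le Cs_p^2/n .
\end{equation}

\noindent\textbf{Step 2: the weights.}
We have $|\omega_i|\le2/\kappa$ and $\E_{i-1}\|g_i\|_d^2\le Cd$.
If $\omega_i\ne\tilde\omega_i$, then $|\omega_i|=2/\kappa$, so $\tau_i^2\ge|\omega_i|\ge\omega_{i1}$.
In either case, $\E_{i-1}\tilde\omega_i^\top g_i\ge\E_{i-1}\omega_i^\top g_i$.
By (F2) and \eqref{tau},
\[
\eta\E_{i-1}\psi(D_i^{\cI})\le\eta\psi(D_{i-1}^{\cI})-\tfrac12(\tau_i^2-1/\kappa_n)+C\eta d^2 .
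\]
Sum this within a block $\cI=\{l+1,\dots,l'\}$. Whenever $\eta d^2\le1$, we obtain
\begin{equation}\label{bal}
\E\|D_i^{\cI}\|_\infty^2\le Cm/\eta,\qquad
\E_l\sum_{i\in\cI}\tau_i^2\le(l'-l)(1/\kappa_n+C\eta d^2).
\end{equation}
The conditionally centered block sums of $\tau_i^2$ are martingale differences bounded by $Cm$.
Since $m/n\to0$ and $\eta d^2\to0$,
\begin{equation}\label{avg}
\E\Big(\frac1n\sum_i\tau_i^2-\frac1\kappa\Big)_+\to0 .
\end{equation}

\noindent\textbf{Step 3: the pilot.}
We show that
\begin{equation}\label{pilot}
\E\|\hat\beta_{\cI}-\beta_{t_{l'}}\|_1^2\le Cs_p^2\lambda_n^{1-\delta}.
\end{equation}
Let $\beta^0$ be the coefficient at the start of the pilot window.
Let $\hat\Sigma$ and $\bar\Sigma$ be the window averages of $\bx_i\bx_i^\top$ and of $\E_{i-1}\bx_i\bx_i^\top$.
Put $\zeta_i=\sqrt n\int_{t_{i-1}}^{t_i}\nu_t\,dW_t$.
Since $[B,W]=0$, we have $|\E_{i-1}\bx_i\zeta_i|\le C/\sqrt n$.

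Within the window, \eqref{Lam} gives $\E|\beta_t-\beta^0|^2\le Cs_p^2k_n/n$.
The same bound therefore holds for $\E(y_i-\bx_i^\top\beta^0-\zeta_i)^2$.
Together with (F2), this shows that
\[
s_p\|\hat\Sigma-\bar\Sigma\|_{\max}
\quad\text{and}\quad
\big\|k_n^{-1}\textstyle\sum_i\bx_i(y_i-\bx_i^\top\beta^0)\big\|_\infty
\]
have expectations at most $Cd^{3/2}s_pn^{-1/4}=C\lambda_n^2$.
Both are at most $\lambda_n$ except with probability $C\lambda_n$.

On that event $\beta^0$ is feasible, so $\|\hat\beta_{\cI}\|_1\le\|\beta^0\|_1\le Ms_p$.
The error $\phi=\hat\beta_{\cI}-\beta^0$ satisfies $\|\bar\Sigma\phi\|_\infty\le C\lambda_n$, and hence $|\phi|^2\le C\lambda_n\|\phi\|_1$.
The set $\mathcal S=\{j:|\beta_j^0|>\lambda_n\}$ has at most $Ms_p\lambda_n^{-\delta}$ elements, so
\[
\|\phi\|_1\le2\|\phi_{\mathcal S}\|_1+2\|\beta^0_{\mathcal S^c}\|_1
\le C(s_p\lambda_n^{1-\delta}\|\phi\|_1)^{1/2}+Cs_p\lambda_n^{1-\delta}.
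\]
Thus $\|\phi\|_1\le Cs_p\lambda_n^{1-\delta}$. Off the event, $\|\phi\|_1\le2Ms_p$.
Also $\|\beta_{t_{l'}}-\beta^0\|_1\le2Ms_p|\beta_{t_{l'}}-\beta^0|^{1-\delta}$.
These bounds give \eqref{pilot}.

\smallskip\noindent\textbf{Step 4: the error.}
Write $y_i=\bx_i^\top\beta_{t_{i-1}}+\zeta_i+\chi_i$, where $\chi_i=\sqrt n\int_{t_{i-1}}^{t_i}(\beta_t-\beta_{t_{i-1}})^\top dX_t$.
Summation by parts on each block gives
\begin{equation}\label{dec}
n(\hIb-I\beta_1)=T_1+T_2+T_3-T_4+T_5-T_6,
\end{equation}
where
\begin{align*}
T_1&=\sum_i\beta_{1t_{i-1}}-nI\beta_1, &
T_2&=\sum_ia_i\zeta_i, &
T_3&=\sum_{\cI}(\beta_{t_{l'}}-\hat\beta_{\cI})^\top D_{l'}^{\cI},\\
T_4&=\sum_{\cI}\sum_{i\in\cI}(\Delta_i\beta)^\top D_{i-1}^{\cI}, &
T_5&=\sum_ia_i\chi_i, &
T_6&=\sum_ig_i^\top\Delta_i\beta .
\end{align*}
The first five terms are $o(s_p\sqrt n)$ in $L^1$, for the following reasons.
\begin{itemize}
\item $T_1=-\int_0^1(\lceil nt\rceil-nt)\,d\beta_{1t}$, so $\E|T_1|\le Cs_p$.
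\item The summands of $T_2$ have conditional means of order $n^{-1/2}$ and bounded variances, so $\E|T_2|\le C\sqrt n$.
\item By \eqref{bal} and \eqref{pilot}, $\E|T_3|\le Cs_p\sqrt n\,\{n\lambda_n^{1-\delta}/(m\eta)\}^{1/2}$.
Here $n/(m\eta)=n^{o(1)}$ and $\lambda_n\le n^{-c}$.
\item $T_4$ is a predictable integral against $\beta$. By \eqref{Lam} and \eqref{bal}, $\E|T_4|\le Cs_p\sqrt{m/\eta}\le Cs_p\sqrt{n/\log n}$.
\item Since $\sum_j\ell_{ij}^2\le L^2s_p$, we have $\E\chi_i^2\le Cs_p/n$ and $\E|T_5|\le C\sqrt{s_pn}$.
\end{itemize}

The drift of $\beta$ contributes at most $Cs_p\sqrt d$ to $\E|T_6|$.
Let $Z_i$ be the martingale part of $\Delta_i\beta$, so that $\E_{i-1}Z_{ij}^2=\ell_{ij}^2/n$.
The conditional H\"older inequality, applied to each coordinate, gives $\|g_i^\top Z_i\|_{L^{3/2}}\le Cs_p/\sqrt n$.
By Burkholder's inequality, $\sum_i(g_i^\top Z_i-\E_{i-1}g_i^\top Z_i)$ has $L^{3/2}$ norm at most $Cs_pn^{1/6}$.
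For the conditional means, the Cauchy--Schwarz inequality and \eqref{quad} give
\begin{align*}
\sqrt n\,|\E_{i-1}g_i^\top Z_i|
&\le\sum_j\ell_{ij}(\E_{i-1}a_i^2x_{ij}^2)^{1/2}
\le\Big\{Ls_p\E_{i-1}\Big(a_i^2\sum_j\ell_{ij}x_{ij}^2\Big)\Big\}^{1/2}\\
&\le\sqrt K\,Ls_p\tau_i+Cs_p^{3/4}.
\end{align*}
Therefore $|\hIb-I\beta_1|\le\sqrt K\,Ls_pn^{-1/2}(n^{-1}\sum_i\tau_i^2)^{1/2}$, up to a term that is $o(r_n)$ in $L^1$.
Now \eqref{avg} proves (b).
The statement about $\cR(\cP_{\rm S})$ follows from (a), (b) and \eqref{lecam}. \qed

\subsection{Proof of Theorem \ref{T3}}

\noindent\textbf{Upper bound.}
Under Assumption \ref{A3}, $\|\beta_t\|_1$, $\|\mu_{\beta,t}\|_1$ and $\Lambda_t$ are at most $Cs_p$.
So \eqref{Lam}, \eqref{bal} and \eqref{dec} hold with $m=n$, and $\E|T_1|+\dots+\E|T_4|\le Cs_pd\sqrt n$.
By It\^o's product formula,
\[
\bx_i^\top\Delta_i\beta-\chi_i=\int_{t_{i-1}}^{t_i}\bx(t)^\top d\beta_t+\sqrt n\sum_j\Delta_i[X_j,\beta_j].
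\]
The right side has $L^2$ norm at most $Cs_p\sqrt{d/n}$.
Since $T_6-T_5=\sum_i\{a_i(\bx_i^\top\Delta_i\beta-\chi_i)-\Delta_i\beta_1\}$, we get $\E|T_6-T_5|\le Cs_p\sqrt{dn}$.

\medskip\noindent\textbf{Lower bound.}
Use $\mathbb P_w$ with $\rho=1/2$, $w\in\{1/2,3/2\}$ and
\[
s=\lfloor s_p/2\rfloor-1,\qquad v=c_0n^{-1/2}(\log n)^{-3/2},
\]
where $c_0\le1$ is chosen below.
The two values of $I\beta_1$ differ by $sv/2$, and $ns^2v^3\to0$.
It remains to move both models into $\cP_{\rm KOS}$ while keeping their laws close.

\smallskip\noindent\textbf{Step 1: the state at the grid points.}
By \eqref{constr}, $\E_{i-1}(x\xi)=(1-v/2)e_{i-1}$.
Hence \eqref{state} reads
\[
e_i=(1-v')e_{i-1}+v\,\Xi_i,\qquad v'=v-v^2/2,
\]
with martingale differences $\Xi_i$.
Condition on $\mathcal F_{t_{i-1}}$ and suppose that $|e_{i-1}|\le1$.
Then $x'+x''$ has chaos order at most three and $L^2$ norm at most $Cv\sqrt s$, since $\E JJ^\top\preceq CsI$.
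So each coordinate of $\Xi_i$ is the sum of a variable of order at most two with bounded $L^2$ norm and one of order at most four with $L^2$ norm at most $Cv\sqrt s$.
For $k=\lceil\log n\rceil$, (F1) bounds its $L^k$ norm by $C(k+k^2v\sqrt s)\le Ck$.

Let $\bar e_i$ solve the same recursion from $e_0$, with $\Xi_i1\{|e_{i-1}|\le1\}$ in place of $\Xi_i$.
By (F3) and $1-(1-v')^l\le\sqrt{vl}$, we have for $i<i'$
\[
\|\bar e_{ij}\|_{L^k}\le Ck^{3/2}\sqrt v,\qquad
\|\bar e_{i'j}-\bar e_{ij}\|_{L^k}\le Ck^{3/2}v\sqrt{i'-i}.
\]
By Markov's inequality and a union bound, these bounds hold pathwise for all $i,i',j$, with a larger $C$, with probability tending to one.
On that event $\max_i\|\bar e_i\|_1\le Cs\sqrt v(\log n)^{3/2}\to0$.
Induction then gives $e_i=\bar e_i$ for all $i$, and so $\|e_{i'}-e_i\|_\infty\le Cc_0(t_{i'}-t_i)^{1/2}$.

\smallskip\noindent\textbf{Step 2: between the grid points.}
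With probability tending to one, the following also hold on every interval.
The processes $\xi_{ju}$, $h_u$, $f_u$ and $e_{i-1}^\top\xi_u$ are bounded by $C\sqrt{\log n}$.
Their increments are bounded by $C\{(|u-u'|\vee n^{-1})\log n\}^{1/2}$.
By (F1), $|x'+x''|\le Cv\sqrt s(\log n)^{3/2}$.

The jump of $\gamma$ after $t_i$ is $e_i-\gamma_{t_i}=-v\xi(x'+x'')$, whose coordinates are then $o(n^{-7/8})$.
Put $\Delta=n^{-7/4}$, and let $\gamma_t=e_0$ for $t\le0$.
On an event $\mathcal E$ of probability tending to one, we thus have $\sup_t\|\gamma_t\|_1=o(1)$ and
\begin{equation}\label{hold}
\|\gamma_t-\gamma_{t'}\|_\infty\le C_1c_0(|t-t'|\vee\Delta)^{1/2}\qquad\text{for all }t,t',
\end{equation}
where $C_1$ does not depend on $c_0$. Fix $c_0<1/C_1$.

On $\mathcal E$, the nonzero diagonal entries $n\rho^2v^2(\xi_{ju}^2+h_u^2)$ of $\Sigma_{\beta,t}$ are at most $C/\log^2n$.
By the exponential martingale inequality, we may also require $\sup_t\|b_t\|_\infty<1$ on $\mathcal E$.
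Likewise we may require $\sup_t|\nu_t|<2$.

\smallskip\noindent\textbf{Step 3: the modified model.}
Let $\bar\gamma_t$ be the average of $\gamma$ over $[t-\Delta,t]$.
It is adapted and has Lipschitz paths.
By \eqref{hold}, on $\mathcal E$ its $\frac12$-H\"older constant in $\|\cdot\|_\infty$ is below one, and $\|\bar\gamma_t-\gamma_t\|_\infty\le\Delta^{1/2}$.

Stop $\bar\gamma$ when its H\"older constant reaches one or its $\ell_1$ norm reaches a small constant $\epsilon_0$.
Stop $b$ when $\|b_t\|_\infty$ or $\max_j\Sigma_{\beta,jjt}$ reaches one.
Set either process to zero if it starts out of bounds, and clip $\nu$ to $[-2,2]$.
None of this has any effect on $\mathcal E$.
With a new independent Brownian motion $B'$, replace $X_1$ by
\[
\int_0^t\bar\gamma^\top dB^*+\sigma_0B_{1t}+n^{-1/4}B'_t,
\]
and define $Y$ by \eqref{model}.
The last two terms form one Brownian motion with variance $\bar\sigma^2=\sigma_0^2+n^{-1/2}\to1$.
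Apart from an identity block,
\[
\Sigma_t=\begin{pmatrix}\bar\sigma^2+|\bar\gamma_t|^2&\bar\gamma_t^\top\\ \bar\gamma_t&I\end{pmatrix},\qquad
\Sigma_t^{-1}=\frac1{\bar\sigma^2}\begin{pmatrix}1&-\bar\gamma_t^\top\\-\bar\gamma_t&\bar\sigma^2I+\bar\gamma_t\bar\gamma_t^\top\end{pmatrix}.
\]
For small $\epsilon_0$ and large $n$, the eigenvalues of $\Sigma_t$ lie in $[\kappa,K]$, its H\"older constant is at most one, and $\|\Sigma_t^{-1}\|_1\le2$.
Each sum in Assumption \ref{A3}(c) has at most $s+1$ nonzero terms, each at most two.
So the model belongs to $\cP_{\rm KOS}$.

\smallskip\noindent\textbf{Step 4: the laws remain close.}
On $\mathcal E$, the new observations are obtained by adding
\[
\varsigma_i+n^{-1/4}\varepsilon_i',\qquad\text{where }\
\varsigma_i=\sqrt n\int_{t_{i-1}}^{t_i}(\bar\gamma_t-\gamma_t)^\top dB_t^*\ \text{ and }\ \varepsilon_i'=\sqrt n\,\Delta_iB',
\]
to $x_{i1}$, and $\theta$ times this amount to $y_i$.
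Truncate the coordinates of the integrand at $\Delta^{1/2}$, which changes nothing on $\mathcal E$.
This gives $\E(1_{\mathcal E}\sum_i\varsigma_i^2)\le ns\Delta$.
Given everything but $B'$, deleting the $\varsigma_i$ is a shift of a Gaussian vector.
In total variation it costs at most
\[
o(1)+n^{1/4}(ns\Delta)^{1/2}=o(1)+s^{1/2}n^{-1/8}\to0 .
\]
Next, by Theorem \ref{T1}, replace the law of $(\bx_i,y_i)_{i\le n}$ by $\mathbb Q$ at cost $o(1)$.
Under $\mathbb Q$, given all the $\bx_i$ and $\varepsilon_i'$, the vector $(y_i)$ is Gaussian with identity covariance.
So deleting the terms $\theta n^{-1/4}\varepsilon_i'$ from the $y_i$ costs at most $|\theta|n^{1/4}\to0$.
The law that remains does not depend on $w$. \qed

\subsection{Proof of Theorem \ref{T4}}

\noindent\textbf{Lower bound.}
Repeat the proof of Theorem \ref{T2}(a) with $s=p-1$ and $\ell=L/\sqrt p$ in \eqref{choice}.
Now $v\asymp(np)^{-1/2}$, and both $sv$ and $ns^2v^3$ are of order $\sqrt{p/n}\to0$.
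So Theorem \ref{T1} and Lemma \ref{L2} apply.
The modified models satisfy $|\beta_t|\le3L+1$ and $\sum_j\ell_{ij}^2\le L^2$, so they lie in $\cP_{\rm D}$.
Since $\ell s\sim L\sqrt p$, the bound follows from \eqref{lecam}.

\medskip\noindent\textbf{Upper bound.}
Put $\eta=(np^3)^{-1/4}$, so that $\eta p\to0$ and $1/\eta=o(\sqrt{np})$.
The weights satisfy $\omega_1=0$ and $\omega_{i+1}=\omega_i-\eta g_i$.
By \eqref{tau}, and \eqref{quad} with $c_j=1$,
\[
\E_{i-1}|\omega_{i+1}|^2\le|\omega_i|^2-\eta(\tau_i^2-1/\kappa_n)+C\eta^2p(\tau_i^2+1).
\]
Since $\tau_i^2\ge\kappa_n|\omega_i|^2$, this gives $\sup_i\E|\omega_i|^2\le C$, that is, $\E|D_i|^2\le C/\eta^2$.
Summing it gives $n^{-1}\sum_i\E\tau_i^2\le1/\kappa+o(1)$.

In \eqref{dec}, we now have $\E(|T_1|+|T_2|+|T_5|)\le C\sqrt n$ and $\E(|T_3|+|T_4|)\le C/\eta$.
Both bounds are $o(\sqrt{np})$.
By the Cauchy--Schwarz inequality and \eqref{quad},
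\[
\E|T_6|\le\sum_i\Big\{(Kp\E\tau_i^2+C\sqrt p)^{1/2}+1\Big\}\Big(\frac L{\sqrt n}+\frac Mn\Big)
\le\{1+o(1)\}\,L\sqrt{Knp/\kappa}.
\]

\noindent\textbf{The case $\liminf p/n>0$.}
The minimax risk is nondecreasing in $p$, because independent Brownian covariates with zero coefficients can be appended.
Suppose that it tends to zero along a subsequence.
Choose $p'\to\infty$ with $p'=o(n)$ such that $\sqrt{p'/n}$ is of larger order than that risk.
Then $p'\le p$ for large $n$, which contradicts the lower bound in dimension $p'$. \qed

\end{document}
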